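\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Ass}{Assumption}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Not}{Notation}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]

\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Comparison of two populations in random matrix theory:\\
a short proof of the invariance theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mari\'etan and Morgenthaler compare two high-dimensional covariance matrices through their isolated eigenvalues and the associated eigenvectors. Their invariance theorems state that the relevant statistics of one spike hardly change when other spikes are added, whether the spikes are bounded or divergent.

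We prove the four invariance theorems (eigenvalue, angle, dot product and double angle) with the original error terms. The proof combines one second moment bound with linear algebra. It needs no induction on the number of spikes, no contour integral, no local law and no limit theorem for the one-spike model. We also make explicit the nondegeneracy conditions without which parts of the eigenvalue theorem are false.
\end{abstract}

\section{Introduction}

In a spike model, a few large population eigenvalues produce isolated eigenvalues of the estimated $m\times m$ covariance matrix. \citet{BGN} found the limits of these eigenvalues, and of the projections of their eigenvectors, for rotationally invariant noise. For sample covariance matrices, the fluctuations of size $m^{-1/2}$ are derived in \citet{Paul}, and \citet{JY} give an exposition based on Schur complements. \citet{DLH} obtain a uniform scalar approximation of the Schur complement when the effective rank is small. With local laws, \citet{BKYY} and \citet{DJ} also control the eigenvectors that are not isolated. The last paper treats invariant noise, with bounded spikes and regular limiting densities.

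The test of \citet{MM2}, cited below as [MM], rests on a different kind of statement. The model with $k$ spikes is compared with the model with one spike, built on the \emph{same} noise, to a precision of order $1/m$. The spikes may diverge at any speed and the noise spectrum is only assumed bounded. To our knowledge, the proof of these authors is the only one available. It establishes five statements by a joint induction on $k$ that starts from the limit law of \citet{MM1}. Two more inductions and a Gram--Schmidt computation then give the dot product and the double angle.

The present proof has three steps. First, a geometric series shows that the $T$-transform of the noise is almost scalar on the spiked coordinates, for all values of its argument at once. Second, we rescale each eigenvector so that its own spiked coordinate equals one. The rescaled vectors are bounded whatever the sizes of the spikes, and additional spikes contribute no linear term to their scalar products. Third, each statistic is expressed through these scalar products by an exact identity.

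The devices themselves are known. The eigenvector equation in terms of the $T$-transform is from \citet{BGN} and is also used in [MM], as is the spherical symmetry of the unspiked coordinates. Counting eigenvalues by a congruence is the Birman--Schwinger principle. \citet{Tao} uses power series to locate outliers. Our normalization and the identity \eqref{eq:shift} adapt the intermediate normalization and level shift formula of Rayleigh--Schr\"odinger perturbation theory.

Section~\ref{sec:test} sets up the model. Section~\ref{sec:th} states the theorems and Section~\ref{sec:tools} the three tools. All proofs are in Appendix~\ref{app}.

\section{Statistical test}\label{sec:test}

\subsection{Hypotheses}

\begin{Ass}\label{ass:W}
The noise matrices are $W_X=O_X\Lambda_XO_X^\top$ and $W_Y=O_Y\Lambda_YO_Y^\top$, with $O_X,O_Y,\Lambda_X,\Lambda_Y$ independent. The $O$'s are Haar orthogonal matrices of size $m$. The $\Lambda$'s are diagonal, with trace $m$ and entries in a fixed interval $[0,L]$.
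\end{Ass}

We write $W$ for either matrix. Under the null hypothesis, each group yields $P^{1/2}WP^{1/2}$ with a common perturbation $P=\I+\sum_{s=1}^k(\theta_s-1)e_se_s^\top$. The order $k\ge2$ is fixed, $m\to\infty$, and the deterministic $\theta_s$ may depend on $m$.

\begin{Ass}\label{ass:theta}
Put $d_s=\theta_s-1$. For some fixed $c>0$, we have $d_k\ge c$ and $d_s\ge(1+c)d_{s+1}$ for $s<k$.
\end{Ass}

\begin{Def}\label{def:det}
The perturbation is \textbf{detectable} if, for some fixed $\delta>0$, the $k$th largest eigenvalue of $P^{1/2}WP^{1/2}$ is at least $\|W\|+2\delta$ with probability tending to one.
\end{Def}

Both assumptions and detectability are in force throughout. In [MM] the perturbation is detectable and satisfies condition (A4): the spikes are distinct, and each is either constant or a constant multiple of one divergent parameter. A spike $\theta_k\le1$ is not detectable, so that setting satisfies Assumption~\ref{ass:theta} for large $m$. With $\asymp$ denoting equality up to bounded factors, the assumption gives, for $r\ne s$,
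\begin{equation}\label{eq:gap}
d_s\asymp\theta_s,\qquad |d_s-d_r|\asymp\max(\theta_s,\theta_r),\qquad
\beta_{s,r}:=\frac{d_sd_r}{d_s-d_r},\quad|\beta_{s,r}|\asymp\min(\theta_s,\theta_r).
\end{equation}

\subsection{The case of one spike and its generalization}

For one spike, \citet{MM1} derive normal approximations on the scale $\theta/\sqrt m$ for the eigenvalue and $1/(\theta\sqrt m)$ for the angles. The errors below are smaller by a factor $m^{-1/2}$. By Slutsky's lemma, limit laws on these scales therefore carry over to $k$ spikes.

\section{Theorems}\label{sec:th}

\subsection{Notation and definition}

\begin{Not}\leavevmode
\begin{itemize}
\item $x(i)$ is the $i$th coordinate of a vector, $\lambda_j(\cdot)$ is the $j$th largest eigenvalue, $\tau=\frac1m\mathrm{Trace}$ and $M_2=\tau(W^2)$.
\item For $A\subset K=\{1,\dots,k\}$, let $P_A=\I+\sum_{r\in A}d_re_re_r^\top$ and $\hat\Sigma_A=P_A^{1/2}WP_A^{1/2}$.
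\item If $s$ is the $j$th smallest element of $A$, then $\hat\theta_{A,s}=\lambda_j(\hat\Sigma_A)$, and $\hat u_{A,s}$ is the corresponding unit eigenvector with $\hat u_{A,s}(s)>0$. By Theorem~\ref{th:struct} this defines a unique vector with probability tending to one. Otherwise we set $\hat u_{A,s}=0$.
\item A tilde marks the one-spike model: $\tilde\theta_s=\hat\theta_{\{s\},s}$ and $\tilde u_s=\hat u_{\{s\},s}$.
\item For $j>k$, $\hat u_{K,j}$ is a unit eigenvector for $\lambda_j(\hat\Sigma_K)$, chosen as a function of $W$.
\item Superscripts $X$ and $Y$ indicate the group.
\end{itemize}
\end{Not}

The next four statements correspond to Theorems 3.1, 3.2, 3.4 and Corollary 3.1 of [MM]. The distributional Theorems 3.3 and 3.5 of [MM], which are steps in the original proof, are neither used nor reproved.

\subsection{Invariant Eigenvalue Theorem}

\begin{Th}\label{th:val}
Let $s\in K$.
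\begin{enumerate}
\item The variable $\Delta_s=m(\hat\theta_{K,s}-\tilde\theta_s)/\theta_{\max(s,2)}$ is $O_p(1)$. If $M_2-1$ exceeds a positive constant with probability tending to one, this order is exact: $1/\Delta_s=O_p(1)$. If in addition (A4) holds and the spectral distribution of $W$ has a nonrandom limit in probability, then $\Delta_s$ converges in law to a nonzero linear combination of independent $\chi^2_1$ variables.
\item For $s\in B\subset K$,
\begin{equation}\label{eq:val}
\hat\theta_{K,s}-\hat\theta_{B,s}=\sum_{r\in K\setminus B}\beta_{s,r}\Big(\hat\theta_{B,s}\,\hat u_{B,s}(r)^2+O_p(m^{-3/2})\Big).
\end{equation}
\item For $r\in K\setminus\{s\}$ and $B=K\setminus\{r\}$,
\begin{equation}\label{eq:valMM}
\hat\theta_{K,s}-\hat\theta_{B,s}=-\frac{\hat\theta_{B,s}\hat\theta_{K,s}(\theta_r-1)}{\theta_r-1-\hat\theta_{K,s}}\,\hat u_{B,s}(r)^2
+O_p\Big(\frac1m\Big)+O_p\Big(\frac{\min(\theta_s,\theta_r)}{m^{3/2}}\Big),
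\end{equation}
provided the denominator does not degenerate:
\begin{equation}\label{eq:nonres}
\max(\theta_s,\theta_r)\big/(\theta_r-1-\hat\theta_{K,s})=O_p(1).
\end{equation}
This condition holds automatically if $\theta_s>\theta_r$ or if $\theta_r\to\infty$.
\end{enumerate}
\end{Th}

\begin{Rem}\label{rem:nec}
The provisos in parts 1 and 3 are not written in [MM], but they cannot be dropped. If $W=\I$ then $\Delta_s=0$, and a spectrum that oscillates with $m$ can prevent convergence in law. When $M_2$ stays away from $1$, condition \eqref{eq:nonres} is necessary for \eqref{eq:valMM}, and it can fail for two constant spikes. Formula \eqref{eq:val} has no exception.
\end{Rem}
\noindent(Proofs in Appendix~\ref{app:val}.)

\subsection{Invariant Angle Theorem}

\begin{Th}\label{th:angle}
For $s\in K$,
\[
\sum_{i=1}^k\hat u_{K,s}(i)^2=\tilde u_s(s)^2+O_p\Big(\frac1{\theta_sm}\Big),
\qquad
\hat u_{K,s}(s)^2=\tilde u_s(s)^2+O_p\Big(\frac1m\Big).
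\]
\end{Th}
\noindent(Proof in Appendix~\ref{app:angle}.)

\subsection{Invariant Dot Product Theorem}

\begin{Th}\label{th:dot}
For distinct $s,r\in K$ and $B=\{s,r\}$,
\[
\sum_{i>k}\hat u_{K,s}(i)\hat u_{K,r}(i)=\sum_{i\notin B}\hat u_{B,s}(i)\hat u_{B,r}(i)+O_p\Big(\frac1{\sqrt{\theta_s\theta_r}\,m}\Big).
\]
\end{Th}
\noindent(Proof in Appendix~\ref{app:angle}.)

\subsection{Invariant Double Angle Theorem}

\begin{Th}\label{th:double}
For $s\in K$ and every fixed integer $\epsilon\ge0$,
\[
\sum_{j=1}^{k+\epsilon}\ip{\hat u^X_{K,s}}{\hat u^Y_{K,j}}^2=\ip{\tilde u^X_s}{\tilde u^Y_s}^2+O_p\Big(\frac1{\theta_sm}\Big).
\]
\end{Th}

\begin{Rem}
The case $\epsilon>0$ covers an overestimated order $k$. It is stated in [MM], but the proof there treats only $\epsilon=0$.
\end{Rem}
\noindent(Proof in Appendix~\ref{app:double}.)

\section{Tools for the proofs}\label{sec:tools}

\subsection{The $T$-transform on the spiked coordinates}

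Call $z$ \emph{admissible} if $z\ge\|W\|+\delta$. Then $\|W\|/z\le q:=L/(L+\delta)<1$. Put
\[
T(z)=W(z-W)^{-1},\qquad t(z)=\tau(T(z)).
\]
For admissible $z,z'$, set $H=W(\I-W/z)^{-1}(\I-W/z')^{-1}$. With $C=(1-q)^{-2}$, diagonalizing $W$ shows that
\begin{equation}\label{eq:T}
W\preceq zT(z)\preceq CW,\qquad T(z)-T(z')=\Big(\frac1z-\frac1{z'}\Big)H,\qquad W\preceq H\preceq CW.
\end{equation}
In particular $1\le zt(z)\le C$.

\begin{Lem}\label{lem:eta}
Let $\mathcal R$ consist of $\I$ and the matrices $zT(z)$, for both groups and all admissible $z$. Then
\[
\eta:=\sup_{R,R'\in\mathcal R}\ \max_{i,j\in K}\big|(RR')_{ij}-\tau(RR')\,\I_{ij}\big|=O_p(m^{-1/2}).
\]
\end{Lem}
\noindent(Proof in Appendix~\ref{app:tools}.)

\medskip
The remaining tools are deterministic. They hold on the event where both groups satisfy the inequality of Definition~\ref{def:det} and $\eta$ is below a small constant. The probability of this event tends to one. Constants in $O(\cdot)$ and $\asymp$ depend only on $k,L,c,\delta$, and vector errors are measured in Euclidean norm.

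\subsection{Characterization of the eigenstructure}

\begin{Th}\label{th:struct}
Let $s\in A\subset K$. The eigenvalue $\hat\theta_{A,s}$ is admissible and simple, with
\begin{equation}\label{eq:loc}
d_s\,t(\hat\theta_{A,s})=1+O(\eta),\qquad \hat\theta_{A,s}\asymp\theta_s.
\end{equation}
The corresponding eigenvector $f_{A,s}$ of $WP_A$ can be normalized by $f_{A,s}(s)=1$. Put
\[
a_{A,s}=(P_A-\I)f_{A,s}/d_s,\qquad G_s=d_sT(\tilde\theta_s),\qquad \tilde f_s=f_{\{s\},s},
\]
so that $a_{A,s}$ is supported on $A$ and $a_{A,s}(s)=1$. Then $\|G_s\|=O(1)$, $\tilde f_s=G_se_s$ and
\begin{align}
f_{A,s}&=G_sa_{A,s}+O(\eta^2),\label{eq:f}\\
a_{A,s}(r)=\frac{d_r}{d_s}f_{A,s}(r)&=\frac{d_r}{d_s-d_r}\big(\tilde f_s(r)+O(\eta^2)\big)&&(r\in A\setminus\{s\}),\label{eq:in}\\
f_{A,s}(r)&=\tilde f_s(r)+O(\eta^2)&&(r\in K\setminus A).\label{eq:out}
\end{align}
For $r\in K\setminus\{s\}$, both $a_{A,s}(r)$ and $f_{A,s}(r)$ are $O(\eta)$.
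\end{Th}
\noindent(Proof in Appendix~\ref{app:tools}.)

\subsection{Double dot product}

\begin{Lem}\label{lem:gram}
Let $f_{A,s}$ be these vectors for one group, and $g_{A,s}$ those for the same or the other group. Let $s\in A\cap B$ and $N_s=d_s+\|\tilde f_s\|^2\asymp\theta_s$.
\begin{enumerate}
\item[(a)] $\ip{f_{A,s}}{g_{B,s}}=\ip{\tilde f_s}{\tilde g_s}+O(\eta^2)$.
\item[(b)] For $r\in A\setminus\{s\}$, $\ip{f_{A,s}}{g_{A,r}}$ is $O(\eta)$. Up to $O(\eta^2)$, it is the same for all $A\supset\{s,r\}$.
\item[(c)] $\ip{f_{A,s}}{P_Bf_{B,s}}=N_s(1+O(\eta^2))$. In particular,
\begin{equation}\label{eq:u}
\hat u_{A,s}=(1+O(\eta^2))\,N_s^{-1/2}P_A^{1/2}f_{A,s}.
\end{equation}
\end{enumerate}
\end{Lem}
\noindent(Proof in Appendix~\ref{app:tools}.)

\section{Conclusion}

The four invariance theorems have a common cause. An additional spike moves the rescaled eigenvector by $O(\eta)$, in a direction whose scalar products with the vectors already present are $O(\eta)$. The effect is of order $\eta^2$, that is $1/m$, however large the spikes are. The argument allows any number of different growth rates. Like the original, it requires separated spikes and rotationally invariant noise.

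\appendix
\section{Proofs}\label{app}

We use two textbook facts about symmetric matrices \citep[Chapter 4]{HJ}. \emph{Weyl's inequalities:} $S\preceq S'$ implies $\lambda_j(S)\le\lambda_j(S')$, and $\operatorname{rank}(S'-S)\le p$ implies $\lambda_{j+p}(S')\le\lambda_j(S)$. \emph{Sylvester's law of inertia:} the $j$th eigenvalues of two congruent matrices are both positive, both zero or both negative.

\subsection{Proofs of the tools}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:eta}]
Let $M$ be a random matrix with $\|M\|\le1$ whose law is invariant under orthogonal conjugation. The $m-1$ off-diagonal entries of a column have the same law, and their squares sum to at most one. Hence $\E|M_{ij}|\le(m-1)^{-1/2}$ for $i\ne j$. A rotation by $\pi/4$ in the plane of $e_i,e_j$ shows that $M_{ii}-M_{jj}$ has the law of $M_{ij}+M_{ji}$. Averaging over $j$ gives $\E|M_{ii}-\tau(M)|\le2(m-1)^{-1/2}$.

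These bounds apply to $M=V^n(V')^{n'}$, where $n,n'\ge0$ and $V,V'\in\{W_X/\|W_X\|,\,W_Y/\|W_Y\|\}$. Since $zT(z)=\sum_{n\ge1}W^n/z^{n-1}$, every member of $\mathcal R$ is a power series in some $V$ whose $n$th coefficient lies in $[0,Lq^{n-1}]$. Therefore
\[
\eta\le\sum_{V,V'}\ \sum_{i,j\in K}\ \sum_{n,n'\ge0}L^2q^{n+n'-2}\,\big|(V^n(V')^{n'})_{ij}-\tau(V^n(V')^{n'})\,\I_{ij}\big|,
\]
and $\E\eta=O(m^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:struct}]
\emph{Eigenvalue.} Let $D=P_A-\I$ and $z=\hat\theta_{A,s}=\lambda_j(\hat\Sigma_A)$, so that $\lambda_j(D)=d_s$. The matrix $\hat\Sigma_A$ has the same eigenvalues as $S_A=W+W^{1/2}DW^{1/2}$. Since $S_K-S_A$ has rank at most $k-|A|$, we have $z\ge\lambda_k(S_K)$, so $z$ is admissible.

Multiplying $S_A-z$ on both sides by $(z-W)^{-1/2}$ gives $T(z)^{1/2}DT(z)^{1/2}-\I$. By the law of inertia,
\begin{equation}\label{eq:inertia}
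\lambda_j\big(D^{1/2}T(z)D^{1/2}\big)=\lambda_j\big(T(z)^{1/2}DT(z)^{1/2}\big)=1.
\end{equation}
The $K\times K$ block of $T(z)$ is $t(z)(\I+O(\eta))$. Thus $D^{1/2}T(z)D^{1/2}$ lies between $(1-O(\eta))t(z)D$ and $(1+O(\eta))t(z)D$, and $d_st(z)=1+O(\eta)$. As $zt(z)\asymp1$, this proves \eqref{eq:loc}.

\emph{Eigenvector.} It follows that $G=d_sT(z)$ is bounded, with $K\times K$ block $\I+O(\eta)$. Take any $f\ne0$ with $WP_Af=zf$, and put $a=Df/d_s$. The equation reads $(z-W)f=WDf$, that is, $f=Ga$. In particular $a\ne0$. For $r\in A$ we have $f(r)=d_sa(r)/d_r$, and so
\begin{equation}\label{eq:row}
\frac{d_s-d_r}{d_r}\,a(r)=\sum_{i\in A}(G-\I)_{ri}\,a(i).
\end{equation}
By \eqref{eq:gap}, $a(r)=O(\eta\|a\|)$ for $r\ne s$. Hence $f(s)=a(s)\neq0$ for every eigenvector, and $z$ is simple. Normalize $a(s)=1$. Then $a(r)=O(\eta)$ for $r\ne s$, and inserting this in \eqref{eq:row} gives
\[
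a(r)=\frac{d_r}{d_s-d_r}\big(G_{rs}+O(\eta^2)\big)\quad(r\in A\setminus\{s\}),\qquad G_{ss}=1+O(\eta^2).
\]

\emph{Comparison with one spike.} For $A=\{s\}$, the equation $f=Ga$ says $\tilde f_s=G_se_s$, so $(G_s)_{ss}=1$. By \eqref{eq:T}, $G-G_s$ is a multiple of a bounded matrix $H$ with $H_{ss}\ge W_{ss}$. Moreover $W_{ss}\ge1-\eta$, as one sees by letting $z\to\infty$ in the definition of $\eta$. Consequently
\[
\|G-G_s\|=O(|G_{ss}-1|)=O(\eta^2).
\]
This proves \eqref{eq:f} and \eqref{eq:in}. Coordinate $r$ of \eqref{eq:f} gives \eqref{eq:out}. The last claim follows from $\tilde f_s(r)=(G_s)_{rs}=O(\eta)$ and \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
Let $r\in B$, possibly equal to $s$. By \eqref{eq:f},
\[
f_{A,s}=G_s(e_s+x)+O(\eta^2),\qquad g_{B,r}=G'_r(e_r+y)+O(\eta^2),
\]
where $G_r'$ belongs to the group of $g$. The vectors $x,y$ are $O(\eta)$ and supported on $K$, with $x(s)=y(r)=0$. The matrix $M=G_sG'_r$ is a bounded multiple of a product of two members of $\mathcal R$. So it is bounded, and $M_{ij}=O(\eta)$ for distinct $i,j\in K$. Hence
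\[
\ip{f_{A,s}}{g_{B,r}}=M_{sr}+M_{ss}\,y(s)+M_{rr}\,x(r)+O(\eta^2).
\]
If $r=s$, the two middle terms vanish, which is (a). If $r\ne s$ and $B=A$, then \eqref{eq:in} determines $x(r)$ and $y(s)$ up to $O(\eta^2)$ independently of $A$, which gives (b). Part (c) follows from (a), because $P_Bf_{B,s}=f_{B,s}+d_sa_{B,s}$ and $\ip{f_{A,s}}{a_{B,s}}=1+O(\eta^2)$. Finally, $\hat u_{A,s}$ is the normalization of $P_A^{1/2}f_{A,s}$.
\end{proof}

\subsection{Invariant Eigenvalue Theorem}\label{app:val}

We will use the following symmetry. If an orthogonal matrix $Q$ fixes $e_r$ for all $r\in A$, then replacing $W$ by $QWQ^\top$ replaces $\hat u_{A,s}$ by $Q\hat u_{A,s}$. Hence
\begin{equation}\label{eq:sphere}
\text{given its norm, $(\hat u_{A,s}(i))_{i\notin A}$ is uniform on a sphere.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:val}]
\emph{Part 2.} Write $z,f$ for $\hat\theta_{K,s},f_{K,s}$ and $z',f'$ for $\hat\theta_{B,s},f_{B,s}$. Since $W$ is symmetric,
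$z\ip{f}{P_Bf'}=\ip{WP_Kf}{P_Bf'}=z'\ip{P_Kf}{f'}$. Therefore
\begin{equation}\label{eq:shift}
(z-z')\ip{f}{P_Bf'}=z'\sum_{r\in K\setminus B}d_rf(r)f'(r).
\end{equation}
By \eqref{eq:in} and \eqref{eq:out}, $d_rf(r)f'(r)=\beta_{s,r}(f'(r)^2+O(\eta^3))$. Divide by $\ip{f}{P_Bf'}=N_s(1+O(\eta^2))$, and use \eqref{eq:u} and $z'\asymp N_s$. This gives \eqref{eq:val}, and also $z'\hat u_{B,s}(r)^2=O(\eta^2)$.

\emph{Part 3.} From $zT(z)=W+WT(z)$ we get $zt(z)=1+O(1/z)$. With \eqref{eq:loc} and $zt(z)\ge1$, this yields
\begin{equation}\label{eq:zd}
z=d_s+O(1+\eta\theta_s),\qquad z\ge d_s(1-O(\eta)).
\end{equation}
In view of \eqref{eq:gap}, the second relation implies \eqref{eq:nonres} if $\theta_s>\theta_r$, and the first implies it if $\theta_r\to\infty$. Under \eqref{eq:nonres},
\[
\frac{zd_r}{z-d_r}-\beta_{s,r}=\frac{d_r^2(d_s-z)}{(z-d_r)(d_s-d_r)}=O_p\big(1+\eta\min(\theta_s,\theta_r)\big).
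\]
Substitution in \eqref{eq:val} proves \eqref{eq:valMM}.

\emph{Part 1.} By \eqref{eq:sphere}, $m\tilde\theta_s\tilde u_s(r)^2=\kappa Z_r^2$, where $\kappa=\tilde\theta_s(1-\tilde u_s(s)^2)$ and $(Z_r)_{r\ne s}$ is uniform on the sphere of radius $\sqrt m$ in $\mathbb R^{m-1}$. Writing this vector as a normalized Gaussian vector shows that the $Z_r$ with $r\in K\setminus\{s\}$ converge in law to independent standard normals. Formula \eqref{eq:val} with $B=\{s\}$ becomes
\[
\Delta_s=\kappa\sum_{r\in K\setminus\{s\}}\gamma_rZ_r^2+O_p(m^{-1/2}),\qquad\gamma_r=\beta_{s,r}/\theta_{\max(s,2)}.
\]
By \eqref{eq:gap}, $\max_r|\gamma_r|\asymp1$. Along any subsequence on which the $\gamma_r$ converge, the sum has a limit law without atoms. So the sum and its reciprocal are $O_p(1)$, and it remains to study $\kappa$. We have
\[
\kappa=\frac{\tilde\theta_s}{N_s}\big(\|\tilde f_s\|^2-1\big)=O(1),\qquad
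\|\tilde f_s\|^2-1=(G_s^2)_{ss}-(G_s)_{ss}^2=\sigma^2+O(\eta).
\]
Here $\sigma^2=\tau(G_s^2)-\tau(G_s)^2$ is the variance of $\lambda\mapsto d_s\lambda/(\tilde\theta_s-\lambda)$ under the spectral distribution of $W$. This function has slope at least $d_s/\tilde\theta_s\asymp1$, so $\sigma^2$ is at least a constant times $M_2-1$. This proves that the order is exact.

Under (A4) the $\gamma_r$ converge. Suppose that the spectral distribution tends to $\mu$. If $\theta_s\to\infty$, then $\tilde\theta_s/d_s\to1$ as in \eqref{eq:zd}, and $\kappa$ tends to the variance of $\mu$. If $\theta_s$ is constant, then $\tilde\theta_s$ is bounded and admissible. By \eqref{eq:loc} it tends to the unique solution $\rho$ of $d_s\int\lambda(\rho-\lambda)^{-1}d\mu(\lambda)=1$ to the right of the support of $\mu$, so $\sigma^2$ and $\kappa$ converge as well. In both cases $\kappa$ tends in probability to a positive constant, which gives the limit law.
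\end{proof}

\begin{proof}[Proof of the claims on \eqref{eq:nonres} in Remark~\ref{rem:nec}]
Passing to subsequences, we need only consider bounded $\theta_s<\theta_r$. By \eqref{eq:out}, \eqref{eq:u} and the preceding proof, $\hat u_{B,s}(r)^2$ has exact order $1/m$. The left side of \eqref{eq:valMM} is $O_p(1/m)$ by \eqref{eq:val}. Hence \eqref{eq:valMM} forces \eqref{eq:nonres}.

For an example, let half of the eigenvalues of $W$ be $1/2$ and half $3/2$, so that $t(z)=\frac1{4z-2}+\frac3{4z-6}$. Take $k=2$, $\theta_1=7/2$ and $\theta_2=15/7$. Since $d_2t(2)>1$, the congruence used for \eqref{eq:inertia}, taken at $z=2$, gives detectability with $\delta=1/4$. Since $d_2t(5/2)=1$, we get $\hat\theta_{K,2}\to5/2=\theta_1-1$ in probability, and \eqref{eq:nonres} fails.
\end{proof}

\subsection{Invariant Angle and Dot Product Theorems}\label{app:angle}

\begin{proof}[Proof of Theorems~\ref{th:angle} and~\ref{th:dot}]
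Let $s,r\in A$, possibly equal. By \eqref{eq:u},
\[
\sum_{i\notin A}\hat u_{A,s}(i)\hat u_{A,r}(i)
=\frac{1+O(\eta^2)}{\sqrt{N_sN_r}}\Big(\ip{f_{A,s}}{f_{A,r}}-\sum_{i\in A}f_{A,s}(i)f_{A,r}(i)\Big).
\]
Up to $O(\eta^2)$, the last sum is $1$ if $r=s$, and $f_{A,s}(r)+f_{A,r}(s)$ otherwise. By \eqref{eq:in} and Lemma~\ref{lem:gram}, the bracket is bounded and is the same for all $A\supset\{s,r\}$ up to $O(\eta^2)$. The left sides for $A=K$ and $A=\{s,r\}$ thus differ by $O(\eta^2/\sqrt{\theta_s\theta_r})$.

For $r\ne s$ this is Theorem~\ref{th:dot}. For $r=s$, subtraction from $1$ gives the first claim of Theorem~\ref{th:angle}. The second follows from $\hat u_{A,s}(s)^2=(1+O(\eta^2))\theta_s/N_s$.
\end{proof}

\subsection{Invariant Double Angle Theorem}\label{app:double}

\begin{proof}[Proof of Theorem~\ref{th:double}]
\emph{The case $\epsilon=0$.} Let $s\in A$, $f=f^X_{A,s}$ and $g_r=f^Y_{A,r}$ for $r\in A$. Choose numbers $x_r$ such that
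\[
w=f-\sum_{r\in A}x_rg_r
\]
vanishes on the coordinates in $A$. This linear system has matrix $\I+O(\eta)$ and right side $e_s+O(\eta)$, so $x_r=O(\eta)$ for $r\ne s$. Coordinate $s$ then gives $x_s=1+O(\eta^2)$.

Since $P_A^{1/2}w=w$, the vectors $P_A^{1/2}f$ and $w$ are at the same distance from the span of the orthogonal vectors $P_A^{1/2}g_r$. By Pythagoras' theorem,
\[
\ip{f}{P_Af}\Big(1-\sum_{r\in A}\ip{\hat u^X_{A,s}}{\hat u^Y_{A,r}}^2\Big)
=\|w\|^2-\sum_{r\in A}\frac{\ip{w}{g_r}^2}{\ip{g_r}{P_Ag_r}}.
\]
Put $\tilde w=\tilde f^X_s-\tilde f^Y_s$. Expanding the scalar products with Lemma~\ref{lem:gram}(a,b) gives
\[
\|w\|^2=\|\tilde w\|^2+O(\eta^2),\qquad
\ip{w}{g_s}=\ip{\tilde w}{\tilde f_s^Y}+O(\eta^2),\qquad
\ip{w}{g_r}=O(\eta)\quad(r\ne s).
\]
By Lemma~\ref{lem:gram}(c), it follows that
\[
1-\sum_{r\in A}\ip{\hat u^X_{A,s}}{\hat u^Y_{A,r}}^2
=\frac1{N_s^X}\Big(\|\tilde w\|^2-\frac{\ip{\tilde w}{\tilde f^Y_s}^2}{N^Y_s}\Big)+O\Big(\frac{\eta^2}{\theta_s}\Big).
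\]
The main term does not depend on $A$. Comparing $A=K$ with $A=\{s\}$ proves the claim.

\emph{The additional terms.} Fix $j>k$ and let $v=\hat u^Y_{K,j}$, with eigenvalue $z$. We must show that $\ip{\hat u^X_{K,s}}{v}=O_p((\theta_sm)^{-1/2})$. Unmarked quantities now belong to group $Y$. Put $h=P_K^{-1/2}v$ and $b=(P_K-\I)h$. Then $\|h\|\le1$, the vector $b$ is supported on $K$, and $(z-W)h=Wb$. We bound $\|b\|$ by estimating $\ip{b}{T(z_0)b-h}$ from both sides, at $z_0=\|W\|+\delta$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $W$ and $o_l$ the corresponding columns of $O_Y$. Weyl's inequalities give $\lambda_j\le z\le\lambda_1$, and $\lambda_j>0$ for large $m$ because $\operatorname{rank}W\ge m/L$. The relation $(z-\lambda_l)\ip{h}{o_l}=\lambda_l\ip{b}{o_l}$ then shows that $\ip{h}{o_l}\ip{b}{o_l}\ge0$ for $l\ge j$. Since $T(z_0)b-h=(z-z_0)(z_0-W)^{-1}h$,
\[
\ip{b}{T(z_0)b-h}=-\sum_{l=1}^m\frac{z_0-z}{z_0-\lambda_l}\ip{h}{o_l}\ip{b}{o_l}
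\le\frac{z_0}{\delta}\sum_{l<j}|\ip{b}{o_l}|=O_p(m^{-1/2})\,\|b\|.
\]
The last step uses $\E\,o_l(i)^2=1/m$ for the finitely many pairs $l<j$, $i\in K$.

On the other hand, $\ip bh=\sum_{i\in K}b(i)^2/d_i\le\|b\|^2/d_k$, and $1/d_k=t(\hat\theta_{K,k})+O(\eta)$ by \eqref{eq:loc}. As $\hat\theta_{K,k}\ge z_0+\delta$, \eqref{eq:T} gives
\[
\ip{b}{T(z_0)b-h}\ge\big(t(z_0)-t(\hat\theta_{K,k})-O(\eta)\big)\|b\|^2
\ge\Big(\frac{\delta}{(L+2\delta)^2}-O(\eta)\Big)\|b\|^2.
\]
Hence $\|b\|=O_p(m^{-1/2})$.

For $i\in K$, \eqref{eq:u} now gives
\[
\hat u^X_{K,s}(i)\,v(i)=O\big(\theta_s^{-1/2}\theta_i|h(i)|\big)=O\big(\theta_s^{-1/2}\|b\|\big)=O_p\big((\theta_sm)^{-1/2}\big).
\]
The vector $(\hat u^X_{K,s}(i))_{i>k}$ has norm $O_p(\theta_s^{-1/2})$ by \eqref{eq:u}, and it is independent of $v$. By \eqref{eq:sphere}, its scalar product with $(v(i))_{i>k}$ is also $O_p((\theta_sm)^{-1/2})$.
\end{proof}

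\end{document}
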